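\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\proof}{\noindent\textbf{Proof}~~}
\newcommand{\qed}{\hfill$\Box$\medbreak}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{\mathcal{O}_P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A Short Proof of the Error Rate in Sparse and Low-Rank Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhou, Xiu, Luo and Kong on the
Frobenius error of the covariance estimator with $\ell_1$-norm and nuclear norm penalties. We
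first compare two values of the objective and then bound one scalar exponential moment. No
optimality conditions, quoted concentration inequalities or eigenvalue assumptions are used.
Finally, a counting step removes the dimension from the result. For a covariance matrix with $s$
nonzero entries and rank $r\geq2$, and a sample of size $n$, we obtain the rate
$\mathcal{O}(\sqrt{(s\log r)/n})$ with no relation between the rank and the dimension.
\end{abstract}

\section{Introduction}\label{sec1}

When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix $\Sigma_n$ can
be far from the population covariance matrix $\Sigma_0$. Thresholding \cite{BL,RLZ} repairs this
for sparse $\Sigma_0$, but may create negative eigenvalues. Rothman \cite{R} prevented them by
adding a log-determinant barrier to an $\ell_1$-penalized criterion, and Xue, Ma and Zou
\cite{XMZ} did so with an eigenvalue constraint.

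For matrices that are both sparse and of low rank, Richard, Savalle and Vayatis \cite{RSV}
combined two penalties. On the semidefinite cone their model is
\begin{equation}\label{est}
\hat\Sigma=\argmin_{\Sigma\succeq0}\ \frac12\|\Sigma-\Sigma_n\|_F^2
+\lambda\|\Sigma\|_1+\tau\|\Sigma\|_*,
\end{equation}
where $\lambda,\tau\geq0$, $\|\Sigma\|_1=\sum_{i,j}|\sigma_{ij}|$, and the nuclear norm
$\|\Sigma\|_*$ equals $\tr\Sigma$ because $\Sigma\succeq0$. The main theorem of Zhou, Xiu, Luo
and Kong \cite[Theorem 2.6]{ZXLK}, restated as Theorem \ref{main} below, gives the rate of
$\|\hat\Sigma-\Sigma_0\|_F$ for data with sub-Gaussian coordinates.

The argument in \cite{ZXLK} passes to an eigenbasis of $\Sigma_0$, bounds the objective on a
sphere, localizes the minimizer by convexity, and quotes a tail bound from \cite{RLZ}. It treats
only perturbations within the range of $\Sigma_0$, which leaves a gap (see the Appendix). The
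shortest earlier routes that we know combine the same tail bound with the deterministic argument
behind \cite[Proposition 1]{RSV}, or with the proximal error bound of Oymak and Hassibi
\cite[Lemma 4.2]{OH}. Both use the optimality conditions of \eqref{est}, the monotonicity of the
subdifferential, and subgradients of the two norms.

This paper makes two contributions. The first is a proof without those tools. On the semidefinite
cone the nuclear norm is handled by the one-line inequality \eqref{trace}, so it suffices that the
objective is no larger at $\hat\Sigma$ than at $\Sigma_0$. Pairing the observations removes the
sample mean, and the tail bound then follows from the exponential series. The second contribution
is the rate $\sqrt{(s\log r)/n}$ in every dimension, where $s$ is the number of nonzero entries
of $\Sigma_0$ and $r$ is its rank. In \cite[Corollary 2.7]{ZXLK} this rate requires
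$\log r\asymp\log p$. A second use of \eqref{trace} removes that condition.

The ingredients are classical. Comparing objective values and splitting along the support is the
``basic inequality'' argument for the lasso \cite[Chapter 6]{BG}; the same split appears in
\cite{ZXLK}. The resulting bound also follows, with better constants, from \cite[Lemma 4.2]{OH}.
The pairing is Hoeffding's \cite[Section 5]{H}, and was applied to covariance estimators in
\cite{KMRSZ}. The exponential moment calculation is the usual one behind Bernstein's inequality.

Section \ref{sec2} contains the whole proof of the main theorem. Section \ref{sec3} gives the
dimension-free improvement and treats polynomial tails, and Section \ref{sec4} concludes.

\section{The Error Rate of the Estimator}\label{sec2}

We begin with notation. Write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $x_+=\max\{x,0\}$.
The relation $Y_n=\OP(a_n)$ means that $Y_n/a_n$ is bounded in probability as $n\to\infty$.

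As in \cite{ZXLK}, let $X_1,\dots,X_n\in\mathbb{R}^p$, with $p>n\geq2$, be i.i.d.\ with mean zero
and covariance matrix $\Sigma_0=(\sigma_{0ij})\neq0$. The dimension and the distribution may
depend on $n$, but constants do not. With $\bar X$ the sample mean,
\begin{equation}\label{sample}
\Sigma_n=\frac1{n-1}\sum_{l=1}^n(X_l-\bar X)(X_l-\bar X)^\top
=\frac1{n(n-1)}\sum_{k\neq l}\frac12(X_k-X_l)(X_k-X_l)^\top .
\end{equation}
Put $S=\{(i,j):\sigma_{0ij}\neq0\}$, $s=\mathrm{Card}(S)$ and $r=\rank\Sigma_0$. The noise and its
excess over $\lambda$ are
\[
(e_{ij})=\Sigma_n-\Sigma_0,\qquad R=\Big(\sum_{i,j}(|e_{ij}|-\lambda)_+^2\Big)^{1/2}.
\]

\begin{Lemma}\label{det}
For all $\lambda,\tau\geq0$ we have
$\|\hat\Sigma-\Sigma_0\|_F\leq4\lambda\sqrt s+2\tau\sqrt r+2R$.
\end{Lemma}
\proof If $A,B\succeq0$ and $P$ is the orthogonal projector onto the range of $A$, then
$\tr A=\langle P,A\rangle$ and $\tr B\geq\langle P,B\rangle$. Hence
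\begin{equation}\label{trace}
\tr A-\tr B\leq\langle P,A-B\rangle\leq\sqrt{\rank A}\,\|A-B\|_F .
\end{equation}
Let $\Delta=\hat\Sigma-\Sigma_0$. The difference $|\sigma_{0ij}|-|\hat\sigma_{ij}|$ is at most
$|\Delta_{ij}|$ on $S$ and equals $-|\Delta_{ij}|$ off $S$. Comparing the objective of
\eqref{est} at $\hat\Sigma$ and at $\Sigma_0$ therefore gives
\begin{align*}
\tfrac12\|\Delta\|_F^2
&\leq\sum_{i,j}e_{ij}\Delta_{ij}+\lambda\big(\|\Sigma_0\|_1-\|\hat\Sigma\|_1\big)
   +\tau\big(\tr\Sigma_0-\tr\hat\Sigma\big)\\
&\leq\sum_{i,j}(|e_{ij}|-\lambda)|\Delta_{ij}|+2\lambda\sum_{(i,j)\in S}|\Delta_{ij}|
   +\tau\sqrt r\,\|\Delta\|_F\\
&\leq\big(R+2\lambda\sqrt s+\tau\sqrt r\big)\|\Delta\|_F,
\end{align*}
where the last step is the Cauchy--Schwarz inequality.\qed

To control $R$ we need one condition on the tails. It follows from Assumption 2.4 of \cite{ZXLK}
by fixing one positive value of the exponent there.

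\begin{Assumption}\label{exp}
There are constants $a,M>0$ with $\E\exp(2aX_{1j}^2)\leq M$ for all $j$. We write $c=a^2/(12M)$.
\end{Assumption}

\begin{Lemma}\label{mgf}
Let Assumption \ref{exp} hold, let $0<\lambda\leq2M/a$, and put $t=2cn\lambda$. Then for all $i,j$,
\[
\E\exp\{t(|e_{ij}|-\lambda)\}\leq2\exp(-cn\lambda^2).
\]
\end{Lemma}
\proof Let $m=\lfloor n/2\rfloor\geq n/3$. The variables
\[
W_k=\tfrac12(X_{2k-1,i}-X_{2k,i})(X_{2k-1,j}-X_{2k,j}),\qquad k=1,\dots,m,
\]
are i.i.d.\ with mean $\sigma_{0ij}$. By \eqref{sample}, averaging
$\frac1m\sum_k(W_k-\sigma_{0ij})$ over all orderings of the sample gives $e_{ij}$. So for every
convex $\varphi\geq0$, Jensen's inequality yields
\begin{equation}\label{pair}
\E\,\varphi(e_{ij})\leq\E\,\varphi\Big(\frac1m\sum_{k=1}^m(W_k-\sigma_{0ij})\Big).
\end{equation}
Since $|W_1|\leq\frac12(X_{1i}^2+X_{2i}^2+X_{1j}^2+X_{2j}^2)$, convexity also gives
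$\E\exp(a|W_1|)\leq M$. For $|u|\leq1$ the exponential series shows that
$\exp(ux)\leq1+ux+u^2\exp|x|$, and so
\[
\E\exp(uaW_1)\leq1+ua\sigma_{0ij}+Mu^2\leq\exp(ua\sigma_{0ij}+Mu^2).
\]
Take $u=\pm t/(am)$, for which $|u|\leq a\lambda/(2M)\leq1$. By \eqref{pair} and independence,
\[
\E\exp(\pm te_{ij})\leq\exp(mMu^2)\leq\exp\Big(\frac{3Mt^2}{a^2n}\Big)=\exp(cn\lambda^2).
\]
Add the two bounds and multiply by $\exp(-t\lambda)=\exp(-2cn\lambda^2)$.\qed

These two lemmas give the main theorem.

\begin{Theorem}\label{main}
Let Assumption \ref{exp} hold, let $\delta\in[1,2)$, and let $K_1>0$ be any constant with
$K_1^{2-\delta}\geq3/c$. Suppose that $s\log r+(s\log p)/K_1^\delta=o(n)$ and
\[
\lambda=K_1\sqrt{\frac{\log r}{n}+\frac{\log p}{nK_1^\delta}},\qquad
\tau=\OP\left(\sqrt{\frac{s\log r}{nr}+\frac{s\log p}{nrK_1^\delta}}\right).
\]
Then
\[
\|\hat\Sigma-\Sigma_0\|_F=\OP\left(\sqrt{\frac{s\log r}{n}+\frac{s\log p}{nK_1^\delta}}\right).
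\]
\end{Theorem}
\proof The hypotheses give $\lambda\to0$, $cn\lambda^2\geq3\log p$ and
$\tau\sqrt r=\OP(\lambda\sqrt s)$. For large $n$, Lemma \ref{mgf} and Markov's inequality yield
\[
\Prob\{R>0\}\leq\sum_{i,j}\Prob\{|e_{ij}|>\lambda\}\leq2p^2\exp(-cn\lambda^2)\leq2/p\to0 .
\]
By Lemma \ref{det}, $\|\hat\Sigma-\Sigma_0\|_F=\OP(\lambda\sqrt s)$, which is the assertion.\qed

\begin{Remark}
Theorem \ref{main} is Theorem 2.6 of \cite{ZXLK} without the assumption that the eigenvalues of
$\Sigma_0$ are bounded. The exceptional probability
$2p^2\exp(-cn\lambda^2)=2p^{2-cK_1^{2-\delta}}r^{-cK_1^2}$ has the same form as there. Since
Lemma \ref{det} holds for every sample and every $\tau\geq0$, the parameter $\tau$ may depend on
the data.
\end{Remark}

\section{Rates without the Dimension}\label{sec3}

The dimension entered only because we asked all $p^2$ noise entries to stay below $\lambda$.
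Lemma \ref{det} needs less: it is enough that $R$ be of order $\lambda\sqrt s$. We therefore bound
$\E R^2$ term by term, as in the risk analysis of soft thresholding \cite{DJ,OH}. The number of
terms is controlled by the familiar trace bound on the rank (see \cite{A}). A version of the next
lemma over arbitrary fields, with an extra factor $4$, is due to Golovnev, Regev and Weinstein
\cite{GRW}. We have not seen it applied to the estimator \eqref{est}.

\begin{Lemma}\label{count}
The number $d$ of coordinates with positive variance satisfies $d^2\leq rs$. Consequently
\begin{equation}\label{ER}
\E R^2\leq rs\,\max_{i,j}\E(|e_{ij}|-\lambda)_+^2 .
\end{equation}
\end{Lemma}
\proof The correlation matrix $A$ of these $d$ coordinates has trace $d$, rank $r$, and $s$
nonzero entries, all in $[-1,1]$. So \eqref{trace} with $B=0$ gives $d\leq\sqrt{rs}$. The other
coordinates vanish almost surely, hence so do all but $d^2$ of the $e_{ij}$.\qed

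\begin{Theorem}\label{free}
Let Assumption \ref{exp} hold and let $\sqrt{\log(2r)/(cn)}\leq\lambda\leq2M/a$. Then
$\E R^2\leq s\lambda^2$, and for every nonrandom $\tau\geq0$,
\[
\big(\E\|\hat\Sigma-\Sigma_0\|_F^2\big)^{1/2}\leq6\lambda\sqrt s+2\tau\sqrt r .
\]
\end{Theorem}
\proof With $t=2cn\lambda$ we have $t\lambda\geq2\log2>1$. Since $x_+^2\leq\exp(x)$,
Lemma \ref{mgf} gives
\[
\E(|e_{ij}|-\lambda)_+^2\leq\frac{2\exp(-cn\lambda^2)}{t^2}\leq\frac1{rt^2}\leq\frac{\lambda^2}{r}.
\]
Now apply \eqref{ER}, and then Lemma \ref{det} with Minkowski's inequality.\qed

\begin{Corollary}\label{logr}
Let Assumption \ref{exp} hold, let $r\geq2$ and $\log r=o(n)$, and let $K_1\geq\sqrt{2/c}$ be a
constant. If $\lambda=K_1\sqrt{(\log r)/n}$ and $\tau=\OP\big(\sqrt{(s\log r)/(nr)}\big)$, then,
whatever the size of $p$,
\[
\|\hat\Sigma-\Sigma_0\|_F=\OP\left(\sqrt{\frac{s\log r}{n}}\right).
\]
\end{Corollary}
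\proof Here $cn\lambda^2\geq2\log r\geq\log(2r)$ and $\lambda\to0$. So $R=\OP(\lambda\sqrt s)$ by
Theorem \ref{free}, and Lemma \ref{det} applies.\qed

The same count works when the coordinates have only finitely many moments.

\begin{Theorem}\label{poly}
Let $\alpha\geq2$ and $M',K_2>0$ be constants, and suppose that $\E|X_{1j}|^{2\alpha}\leq M'$ for
all $j$. If $\lambda\geq K_2\sqrt{r^{2/\alpha}/n}$ and $\tau=\OP(\lambda\sqrt{s/r})$, then
$\|\hat\Sigma-\Sigma_0\|_F=\OP(\lambda\sqrt s)$.
\end{Theorem}
\proof We use the Marcinkiewicz--Zygmund inequality \cite{MZ} in the following form: centered
i.i.d.\ variables satisfy
$\E|\frac1m\sum_{k=1}^mY_k|^\alpha\leq B_\alpha m^{-\alpha/2}\E|Y_1|^\alpha$, where $B_\alpha$
depends only on $\alpha$. The bound on $|W_1|$ in the proof of Lemma \ref{mgf} gives
$\E|W_1|^\alpha\leq2^\alpha M'$. Since \eqref{pair} does not use Assumption \ref{exp}, we obtain
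$\E|e_{ij}|^\alpha\leq Cn^{-\alpha/2}$ with $C=C(\alpha,M')$. As
$(|x|-\lambda)_+^2\leq\lambda^{2-\alpha}|x|^\alpha$, inequality \eqref{ER} yields
\[
\E R^2\leq Crs\lambda^2(\lambda\sqrt n)^{-\alpha}\leq CK_2^{-\alpha}s\lambda^2 .
\]
Thus $R=\OP(\lambda\sqrt s)$, and Lemma \ref{det} applies.\qed

\begin{Remark}
Corollary \ref{logr} contains Corollary 2.7 of \cite{ZXLK} and drops its condition
$K_1^\delta\log r\asymp\log p$. Taking $\lambda=K_2\sqrt{p^{4/\alpha}/n}$ in Theorem \ref{poly}
recovers the rate $\sqrt{sp^{4/\alpha}/n}$ of \cite[Theorem 2.9]{ZXLK}, and the smallest
admissible $\lambda$ improves it to $\sqrt{sr^{2/\alpha}/n}$.
\end{Remark}

\section{Conclusion}\label{sec4}

The rate theorem of Zhou, Xiu, Luo and Kong follows from one comparison of objective values and
one exponential moment. The only fact about rank that is needed is \eqref{trace}. The same
inequality shows that at most $rs$ entries of the sample covariance matrix carry noise, and this
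is why $\log r$ can replace $\log p$.

\section*{Appendix}

\noindent\textbf{The range restriction in \cite{ZXLK}}~~The proof of Lemma 2.3 there identifies
$\hat\Sigma$ with the minimizer over matrices whose range lies in that of $\Sigma_0$. These can
differ even when $\Sigma_n=\Sigma_0$. Let $v_\phi=(\cos\phi,\sin\phi,0,\dots,0)^\top$, and take
$\Sigma_n=\Sigma_0=v_{\pi/6}v_{\pi/6}^\top$, $\tau=0$ and $0<\lambda<1/8$. Lemma \ref{det} gives
$\|\hat\Sigma-\Sigma_0\|_F\leq8\lambda<1$, so $\hat\Sigma\neq0$. The restriction would thus force
$\hat\Sigma=\theta\Sigma_0$ with $\theta>0$. For $0<\phi<\pi/2$ the objective at
$\theta v_\phi v_\phi^\top$ is
\[
\tfrac12(1+\theta^2)-\theta\cos^2(\phi-\pi/6)+\lambda\theta(1+\sin2\phi).
\]
Its derivative at $\phi=\pi/6$ is $\lambda\theta\neq0$, so $\theta\Sigma_0$ is not the minimizer.

The statement of that lemma is nevertheless true. Under its hypotheses
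$\max_{i,j}|e_{ij}|\leq\lambda\leq\varepsilon/(16\sqrt s)$ and $\tau\leq\varepsilon/(8\sqrt r)$,
Lemma \ref{det} gives $\|\hat\Sigma-\Sigma_0\|_F\leq\varepsilon/2$.

\begin{thebibliography}{99}

\bibitem{A} N. Alon, Perturbed identity matrices have high rank: proof and applications,
\emph{Combin. Probab. Comput.} 18 (2009), 3--15.

\bibitem{BL} P. J. Bickel and E. Levina, Covariance regularization by thresholding,
\emph{Ann. Statist.} 36 (2008), 2577--2604.

\bibitem{BG} P. B\"uhlmann and S. van de Geer, \emph{Statistics for High-Dimensional Data},
Springer, 2011.

\bibitem{DJ} D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage,
\emph{Biometrika} 81 (1994), 425--455.

\bibitem{GRW} A. Golovnev, O. Regev and O. Weinstein, The minrank of random graphs,
\emph{IEEE Trans. Inform. Theory} 64 (2018), 6990--6995.

\bibitem{H} W. Hoeffding, Probability inequalities for sums of bounded random variables,
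\emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{KMRSZ} Y. Ke, S. Minsker, Z. Ren, Q. Sun and W.-X. Zhou, User-friendly covariance
estimation for heavy-tailed distributions, \emph{Statist. Sci.} 34 (2019), 454--471.

\bibitem{MZ} J. Marcinkiewicz and A. Zygmund, Sur les fonctions ind\'ependantes,
\emph{Fund. Math.} 29 (1937), 60--90.

\bibitem{OH} S. Oymak and B. Hassibi, Sharp MSE bounds for proximal denoising,
arXiv:1305.2714, 2013.

\bibitem{RSV} E. Richard, P.-A. Savalle and N. Vayatis, Estimation of simultaneously sparse and
low rank matrices, \emph{Proc. 29th ICML}, 2012; arXiv:1206.6474.

\bibitem{R} A. J. Rothman, Positive definite estimators of large covariance matrices,
\emph{Biometrika} 99 (2012), 733--740.

\bibitem{RLZ} A. J. Rothman, E. Levina and J. Zhu, Generalized thresholding of large covariance
matrices, \emph{J. Amer. Statist. Assoc.} 104 (2009), 177--186.

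\bibitem{XMZ} L. Xue, S. Ma and H. Zou, Positive-definite $\ell_1$-penalized estimation of large
covariance matrices, \emph{J. Amer. Statist. Assoc.} 107 (2012), 1480--1491.

\bibitem{ZXLK} S. Zhou, N. Xiu, Z. Luo and L. Kong, Sparse and low-rank covariance matrices
estimation, arXiv:1407.4596, 2014. All references above are to the version dated August 7, 2014.

\end{thebibliography}
\end{document}
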